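\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Jt}{\tilde{\mathcal{J}}}
\newcommand{\JE}{\mathscr{J}}
\newcommand{\Uset}{\mathcal{U}}
\newcommand{\ub}{\bs{u}}
\newcommand{\vb}{\bs{v}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\rb}{\bs{r}}
\newcommand{\sv}{\bs{s}}
\newcommand{\zb}{\bs{z}}
\newcommand{\Wb}{\bs{W}}
\newcommand{\Mb}{\bs{M}}
\newcommand{\Ib}{\bs{I}}
\newcommand{\Sig}{\bs{\Sigma}}
\newcommand{\Gam}{\bs{\Gamma}}
\newcommand{\sig}{\bs{\sigma}}
\newcommand{\eps}{\bs{\varepsilon}}
\newcommand{\del}{\bs{\delta}}
\newcommand{\lam}{\bs{\lambda}}
\newcommand{\xib}{\bs{\xi}}
\newcommand{\umap}{\ub^{\mathrm{MAP}}}
\newcommand{\uN}{\hat{\ub}_N}
\newcommand{\norm}[1]{\left\|#1\right\|}
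\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Convergence of Randomized Methods for Inverse Problems:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the theorem of Wittmer, Krishnanunni, Nguyen and Bui-Thanh that sample average approximations of a randomized inverse problem converge almost surely to the maximum a posteriori point. Up to an additive constant, the sampled cost is a quadratic form in an augmented residual. The matrix of this form does not depend on the unknown and has the identity as its mean. The theorem then follows from the law of large numbers for this one matrix, without epi-convergence, a uniform law of large numbers, or convex analysis. The proof also weakens the hypotheses of convexity and differentiability to lower semicontinuity, so that it covers every continuous forward map.
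\end{abstract}

\noindent\textbf{Keywords:} Randomization, Bayesian inversion, sample average approximation, sketching

\section{Introduction}

An inverse problem asks for a parameter $\ub\in\R^n$ given noisy and indirect observations $\db\in\R^k$. With Gaussian noise and a Gaussian prior, the mode of the Bayesian posterior, called the maximum a posteriori (MAP) point, solves a regularized least squares problem. When the forward model is a partial differential equation, both computing this point and sampling around it are expensive, and randomization is a common remedy. One may project the data misfit onto a few random directions \cite{LMBN,LST}, or perturb the data and the prior mean \cite{WBG}. Wittmer, Krishnanunni, Nguyen and Bui-Thanh \cite{WKNB} collected these devices, together with a random projection of the prior term, in a single stochastic cost. Their main theorem \cite[Theorem 1]{WKNB} states that if this cost is convex and twice continuously differentiable, then the minimizers of its sample averages converge almost surely to the MAP point.

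The proof in \cite{WKNB} checks the hypotheses of a general consistency theorem for convex stochastic programs \cite[Theorem 5.4]{SDR}. The work is done inside that theorem, which rests on the epi-convergence of random convex functions (see also \cite{KW}). The shortest alternative we know is the convexity argument from statistics \cite{Niemiro,HP}. It first shows that pointwise convergence of convex functions is uniform on compact sets, and then uses convexity again to confine the minimizers to a small ball. Epigraphical laws of large numbers are also available without convexity \cite{AW}, but one must then show separately that the minimizers stay bounded. Each of these routes needs a limit theorem for random \emph{functions}.

\emph{The contribution of this paper} is a proof that needs only the law of large numbers for one random \emph{matrix}. A single chain of inequalities shows both that the sampled minimizers are nearly optimal and that they are bounded. The only other tools are Fatou's lemma and the Bolzano--Weierstrass theorem. The chain is borrowed from the standard analysis of sketched linear least squares \cite{Sarlos,Woodruff}, and the closing compactness step is the usual one in stability proofs for Tikhonov regularization \cite{EKN}. The closest precedent we know for inverse problems is \cite[Lemma 1]{LMBN}, which bounds the randomized misfit cost above and below by multiples of the true cost at a fixed parameter. What we add is the observation that, once the constant $1$ is appended to the residual, such a comparison holds for all four randomizations and all parameters at once, with only second moments.

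\section{An analysis of randomized inverse problems through a single random matrix}
\label{sec:theory}

We keep the setting and most of the notation of \cite{WKNB}. Vectors and matrices are set in boldface, superscripts index samples, and the subscript $N$ is the sample size. We write $\norm{\cdot}$ for the Euclidean norm and $\Ib$ for the identity matrix.

Let $\F:\R^n\to\R^k$ be the parameter-to-observable map and $\ub_0$ the prior mean. Let $\Sig$ and $\Gam$ be the noise and prior covariance matrices, both symmetric positive definite. The MAP problem is to minimize
\begin{equation}
\label{eq:J}
\J(\ub):=\frac12\norm{\Sig^{-1/2}(\F(\ub)-\db)}^2+\frac12\norm{\Gam^{-1/2}(\ub-\ub_0)}^2 .
\end{equation}
Let $\sig,\eps,\del,\lam$ be independent, with finite second moments and
\begin{equation}
\label{eq:moments}
\E[\sig]=0,\qquad \E[\eps\eps^T]=\Sig^{-1},\qquad \E[\del]=0,\qquad \E[\lam\lam^T]=\Gam^{-1}.
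\end{equation}
Here $\sig\in\R^k$ and $\del\in\R^n$, while $\eps$ and $\lam$ may be vectors or matrices, with $k$ and $n$ rows respectively. With $\xib=(\sig,\eps,\del,\lam)$, the stochastic cost is
\begin{equation}
\label{eq:Jt}
\Jt(\ub;\xib):=\frac12\norm{\eps^T(\db+\sig-\F(\ub))}^2+\frac12\norm{\lam^T(\ub-\ub_0-\del)}^2 .
\end{equation}
Its mean, and its sample average over i.i.d.\ copies $\xib^1,\xib^2,\dots$ of $\xib$, are
\[
\JE(\ub):=\E\big[\Jt(\ub;\xib)\big],\qquad
\JE_N(\ub):=\frac1N\sum_{j=1}^N\Jt(\ub;\xib^j).
\]
As in \cite{WKNB}, we suppose that $\J$ and $\JE_N$ attain their minima. We write $\Uset:=\argmin\J$ for the set of MAP points, $\umap$ for any one of them, and $\uN$ for any minimizer of $\JE_N$.

\subsection{Asymptotic convergence analysis}

In \cite[Theorem 1]{WKNB}, $\Jt$ is assumed to be jointly measurable, and convex and twice continuously differentiable in $\ub$ for almost every $\xib$. The hypothesis below is weaker. It also holds whenever $\F$ is continuous.

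\begin{theorem}[Almost sure convergence of the sampled minimizers]
\label{thm:main}
Let $\Jt(\cdot\,;\xib)$ be lower semicontinuous for almost every $\xib$. Then:
\begin{enumerate}[i)]
\item $\JE-\J$ is a finite constant, so that $\argmin\JE=\argmin\J$.
\item With probability one, $\dist(\uN,\Uset)\to0$ for every choice of the minimizers $\uN$. In particular, if the MAP point is unique, then $\uN\to\umap$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Stack the data and prior terms by setting
\[
\rb(\ub):=\begin{bmatrix}\Sig^{-1/2}(\F(\ub)-\db)\\ \Gam^{-1/2}(\ub-\ub_0)\end{bmatrix},\quad
\sv:=\begin{bmatrix}\Sig^{-1/2}\sig\\ \Gam^{-1/2}\del\end{bmatrix},\quad
\Wb:=\begin{bmatrix}\Sig^{1/2}\eps\eps^T\Sig^{1/2}&0\\0&\Gam^{1/2}\lam\lam^T\Gam^{1/2}\end{bmatrix},
\]
so that $2\J=\norm{\rb}^2$ and $2\Jt=(\rb-\sv)^T\Wb(\rb-\sv)$. By \eqref{eq:moments}, $\E[\Wb]=\Ib$ and $\E[\sv]=0$. Since $\Wb$ is integrable and independent of the square integrable vector $\sv$, both $\Wb\sv$ and $\sv^T\Wb\sv$ are integrable, and $\E[\Wb\sv]=0$. Now put
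\[
\zb(\ub):=\begin{bmatrix}\rb(\ub)\\1\end{bmatrix},\qquad
\Mb(\xib):=\begin{bmatrix}\Wb&-\Wb\sv\\-(\Wb\sv)^T&1\end{bmatrix}.
\]
Then $\Mb$ is symmetric, $\E[\Mb]=\Ib$, and for every $\ub$,
\begin{equation}
\label{eq:key}
\zb^T\zb=1+2\J,\qquad \zb^T\Mb\zb=1+2\Jt-\sv^T\Wb\sv .
\end{equation}

Taking the expectation of the second identity and comparing it with the first gives $\JE=\J+\frac12\E[\sv^T\Wb\sv]$, which is the first assertion. It follows that $\J$ is lower semicontinuous: since $\Jt\ge0$, Fatou's lemma gives $\JE(\vb)\le\E[\liminf_m\Jt(\vb_m;\xib)]\le\liminf_m\JE(\vb_m)$ whenever $\vb_m\to\vb$ in $\R^n$.

For the second assertion, apply the strong law of large numbers to each entry of $\Mb$. With probability one,
\[
\Mb_N:=\frac1N\sum_{j=1}^N\Mb(\xib^j)\longrightarrow\Ib .
\]
Fix such a realization. The smallest and largest eigenvalues $a_N$ and $b_N$ of $\Mb_N$ then tend to $1$. By \eqref{eq:key}, $\zb^T\Mb_N\zb-2\JE_N$ does not depend on $\ub$, so $\uN$ minimizes $\zb^T\Mb_N\zb$. Therefore
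\begin{equation}
\label{eq:chain}
\begin{aligned}
a_N\big(1+2\J(\uN)\big)&\le\zb(\uN)^T\Mb_N\,\zb(\uN)\\
&\le\zb(\umap)^T\Mb_N\,\zb(\umap)\le b_N\big(1+2\min\J\big),
\end{aligned}
\end{equation}
and hence $\J(\uN)\to\min\J$. The sequence $(\uN)$ is thus bounded, because of the prior term in \eqref{eq:J}, and all its limit points lie in $\Uset$, because $\J$ is lower semicontinuous. By the Bolzano--Weierstrass theorem, no subsequence can stay a fixed positive distance from $\Uset$. That is, $\dist(\uN,\Uset)\to0$.
\end{proof}

The event $\{\Mb_N\to\Ib\}$ does not involve $\F$, $\db$ or $\ub_0$, so one null set serves for all continuous forward maps and all data. The proof also shows that the existence of minimizers is no real restriction. Indeed, $\J$ is lower semicontinuous and coercive, and almost surely so is $\JE_N$ as soon as $a_N>0$.

The next two remarks compare the statement with that of \cite{WKNB}. Neither is needed for the proof.

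\begin{remark}[Uniqueness of the MAP point]
The notation of \cite{WKNB} treats $\argmin\J$ as a single point. When it is not, the conclusion has to be read as convergence to $\Uset$, even for convex and smooth costs. To see this, take $n=k=1$, $\Sigma=\Gamma=\varepsilon=\lambda=1$, $d=u_0=\sigma=0$, $\delta$ standard normal, and
\[
\F(u):=\sqrt{4+\varphi(u)-u^2},\qquad \varphi(u):=\max(|u|-1,0)^4 .
\]
The radicand is at least $1$. We have $\J=2+\varphi/2$, so $\Uset=[-1,1]$, and $\Jt=\J-\delta u+\delta^2/2$ is convex and twice continuously differentiable. The minimizer of $\JE_N$ lies above $1$ or below $-1$ according to the sign of $\sum_{j\le N}\delta^j$. This random walk almost surely changes sign infinitely often, so the minimizers have no limit.
\end{remark}

\begin{remark}[The gain from removing convexity]
If $\sig$ is a nondegenerate Gaussian, the convexity hypothesis of \cite{WKNB} forces $\F$ to be affine. Fix $\ub,\vb\in\R^n$ and $t\in(0,1)$, and let $\bs{h}:=t\F(\ub)+(1-t)\F(\vb)-\F(t\ub+(1-t)\vb)$. For fixed $\eps,\del,\lam$, the convexity gap
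\[
t\Jt(\ub;\xib)+(1-t)\Jt(\vb;\xib)-\Jt(t\ub+(1-t)\vb;\xib)
\]
is an affine function of $\sig$ with gradient $-\eps\eps^T\bs{h}$. An affine function that is nonnegative almost everywhere on $\R^k$ is constant, so independence gives $\eps\eps^T\bs{h}=0$ almost surely. Taking expectations yields $\Sig^{-1}\bs{h}=0$, and so $\bs{h}=0$. Theorem~\ref{thm:main}, in contrast, allows Gaussian perturbations with any continuous $\F$.
\end{remark}

\subsection{Non-asymptotic error analysis}

Inequality \eqref{eq:chain} holds for each $N$, so it also gives a finite sample bound. Let $\norm{\cdot}_F$ denote the Frobenius norm.

\begin{corollary}[Excess cost of the sampled minimizer]
\label{cor:finite}
Suppose that $\eps$ and $\lam$ have finite fourth moments. Then $\nu:=\E\norm{\Mb-\Ib}_F^2$ is finite, and for $0<\beta<1$,
\[
\J(\uN)-\min\J\le\frac{\beta}{1-\beta}\big(1+2\min\J\big)
\]
on an event of probability at least $1-\nu/(N\beta^2)$.
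\end{corollary}

\begin{proof}
The entries of $\Wb$ are square integrable, and by independence so are those of $\Wb\sv$. Thus $\nu<\infty$ and $\E\norm{\Mb_N-\Ib}_F^2=\nu/N$. By Markov's inequality, $\norm{\Mb_N-\Ib}_F\le\beta$ with the stated probability. On that event $a_N\ge1-\beta$ and $b_N\le1+\beta$, and \eqref{eq:chain} rearranges to the claim.
\end{proof}

The constant $\nu$ depends on the dimensions $k$ and $n$ but not on $\F$. The corollary bounds the error in the cost. It does not replace the separate estimate \cite[Lemma 6]{WKNB}, which concerns the error in the parameter under subgaussian and Lipschitz well-posedness assumptions.

\section{Recovery of particular randomized methods}

A variable is left unrandomized by giving it the constant value $\sig=0$, $\del=0$, $\eps=\Sig^{-1/2}$ or $\lam=\Gam^{-1/2}$, each of which satisfies \eqref{eq:moments}. Theorem~\ref{thm:main} therefore covers the randomized misfit approach of \cite{LMBN}, in which only $\eps$ is random. It also covers two schemes from \cite[Section 3]{WKNB}: the randomized prior, in which only $\lam$ is random, and the joint sample average over $\sig$, $\eps$ and $\del$. The variant \cite[equation (8)]{WKNB}, in which the four variables are sampled separately, follows from the same proof.

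\begin{corollary}[Convergence under separate sampling]
Take the first $N_1,N_2,N_3,N_4$ terms of i.i.d.\ sequences of copies of $\sig,\eps,\del,\lam$, respectively, and replace $\JE_N$ by the average of $\Jt$ over all $N_1N_2N_3N_4$ combinations. Under the hypothesis of Theorem~\ref{thm:main}, its second assertion holds as $\min_iN_i\to\infty$.
\end{corollary}

\begin{proof}
Replace $\Mb_N$ by the average of $\Mb$ over the same combinations. Since $\Wb$ depends only on $(\eps,\lam)$ and $\sv$ only on $(\sig,\del)$, the average of $\Wb\sv$ is the product of the averages of $\Wb$ and $\sv$. These tend almost surely to $\Ib$ and $0$. The averaged matrix therefore tends to $\Ib$, and the argument from \eqref{eq:chain} onward is unchanged.
\end{proof}

All of these results concern the minimizer of an averaged cost. We make no claim about averages of minimizers, as used in the randomized MAP method. For nonlinear $\F$ their limit need not be the MAP point \cite[Section 3]{WBG}.

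\section{Conclusions}

By writing the sampled cost as a quadratic form in an augmented residual, we placed the forward map in a deterministic vector and the randomness in a matrix with mean $\Ib$. The first assertion of the convergence theorem of \cite{WKNB} follows by taking the expectation of this matrix, and the second by applying the law of large numbers to it. The argument uses neither convexity nor derivatives, and it needs no moments beyond those assumed in \cite{WKNB}.

\end{document}
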